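# Gaussian Two-Armed Bandit with Unequal Variances: A Two-Thirds Law for the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how the minimax risk of a Gaussian two-armed bandit depends on the smaller of its two variances. Let the horizon be $N$ and the variances be $D_1=\varepsilon D_2$ and $D_2$, with $\varepsilon\le1$. For $\varepsilon=0$ the problem reduces to a one-armed bandit. We prove that noise in the first action raises the minimax risk by an amount of exact order $(D_2N)^{1/2}\min\{N\varepsilon,\varepsilon^{2/3}\}$, uniformly in $\varepsilon$ and in large $N$. This order is attained by refining the estimate of the first action only when the second is about to be abandoned. If the first action is tested in $k$ batches of sizes chosen in advance, the exponent $2/3$ is replaced by $1/2,\ 3/5,\ 7/11,\ldots$, and we also find the exact logarithmic factors.

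## 1. INTRODUCTION

We work in the setting of Kolnogorov [1]. At each of $N$ steps one of two actions is chosen. The $\ell$th action yields independent Gaussian incomes with unknown expectation $m_\ell$ and known variance $D_\ell$. A strategy $\sigma$ may be randomized and may use the whole history. If $\xi_n$ is the income at step $n$, the losses and the minimax risk are

$$
L_N(\sigma,\theta)=N(m_1\vee m_2)-E_{\sigma,\theta}\sum_{n=1}^N\xi_n,\qquad R_N(D_1,D_2)=\inf_\sigma\sup_{\theta\in\Theta}L_N(\sigma,\theta),
$$

where $\Theta=\{\theta=(m_1,m_2):|m_1-m_2|\le2C\}$. We number the actions so that $\varepsilon=D_1/D_2\le1$ and assume that

$$
1\le\Lambda\le N/40,\qquad\text{where }\Lambda=2C(N/D_2)^{1/2}. \tag{1.1}
$$

For large $N$ this covers both a fixed $C$ and close distributions, for which $\Lambda$ is fixed.

The order $N^{1/2}$ of the minimax risk goes back to Vogel [2], whose lower bound was improved by Bather [3]. In [1] the risk is computed for several pairs of variances, and it is observed that $D_1\to0$ leads to the one-armed bandit, in which $m_1$ is known. The latter is a stopping problem [4], and its minimax risk is approximately $0.37(D_2N)^{1/2}$ [5, 6]. Limits as $N\to\infty$ are described by partial differential equations in [7, 8]. Variance-dependent regret bounds such as those of [9] are not sharp in the leading constant, so they cannot measure the effect of the smaller variance on $R_N$.

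We ask how much this variance costs, i.e., how fast the two-armed bandit turns into the one-armed bandit. To our knowledge, the question has not been considered before. The answer is

$$
R_N(D_1,D_2)-R_N(0,D_2)\asymp(D_2N)^{1/2}\min\{N\varepsilon,\varepsilon^{2/3}\}. \tag{1.2}
$$

Here and below, $\lesssim$ and $\gtrsim$ denote inequalities up to positive absolute factors, and $\asymp$ means that both hold. Neither risk in (1.2) is known explicitly. Our proofs do not use the assumption, made in the computations of [1], that the worst-case prior distribution has two atoms.

The exponent has the following informal explanation. If a fraction $s$ of the horizon is spent on the first action, the normalized error in $m_1$ is $u=(\varepsilon/s)^{1/2}$. An unbiased error of this size costs $u^2$. Making the observations at the start costs another $s$, and the minimum of $u^2+s$ has order $\varepsilon^{1/2}$. However, most of them can be postponed until the second action is close to being abandoned. They are then wasted only if it is kept after all, which has probability of order $u$. The minimum of $u^2+us$ has order $\varepsilon^{2/3}$.

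Section 2 establishes properties of the one-armed problem that hold uniformly in $N$. Section 3 derives lower and upper estimates for losses in the two-armed problem. Section 4 proves (1.2), treats an unknown $D_1$, and finds the cost of testing the first action in batches. Section 5 is a conclusion.

## 2. THE WORST-CASE PRIOR DISTRIBUTION AND THRESHOLDS IN THE ONE-ARMED PROBLEM

Rescaling the incomes, we take $D_2=1$. Throughout, $N$ exceeds a sufficiently large absolute constant. Put $\delta=N^{1/2}(m_2-m_1)$, so that $|\delta|\le\Lambda$, and $T=1-1/N$. In sums, minima, and thresholds, $t$ runs over the grid $0,1/N,2/N,\ldots$.

Let $X_t$ be $N^{-1/2}$ times the sum of the first $Nt$ incomes of the second action. In this section $m_1=0$. After interpolation by independent Brownian bridges, $X_t=\delta t+W_t$, where $W$ is a standard Wiener process. The bridges do not depend on $\delta$, so using them amounts to randomization. By a *rule* we mean a randomized grid-valued stopping time $\tau\le T$. Put

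$$
l(\tau,\delta)=\delta^+-\delta E_\delta\tau,\qquad r=\inf_\tau\max_{|\delta|\le\Lambda}l(\tau,\delta).
$$

If the second action is applied $N\tau$ times, the losses equal $N^{1/2}l(\tau,\delta)$.

The functions $l(\tau,\cdot)$ form a convex compact set of continuous functions on $[-\Lambda,\Lambda]$. By the minimax theorem [10], there are a minimax rule $\tau^*$ and a worst-case prior distribution $\rho$. The rule $\tau^*$ is Bayesian for $\rho$, and $l(\tau^*,\delta)=r$ for $\rho$-almost all $\delta$.

**Lemma 1.** *We have $0.15\le r\le8$. There are absolute constants $\alpha,K_0>0$ such that $\int e^{\alpha\delta^-}d\rho\lesssim1$ and each of the intervals $[-K_0,-1/K_0]$ and $[1/K_0,K_0]$ has $\rho$-measure at least $1/K_0$.*

**Proof.** The total variation distance between $P_1$ and $P_{-1}$ on $[0,1]$ is $1-2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Hence $l(\tau,1)+l(\tau,-1)\ge2\Phi(-1)>0.3$ for every rule.

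Put $a=1/40$. Let $\eta$ be the time at which $X$ first reaches $-a$, and let $\bar\eta$ be $\eta$ rounded up to the grid. We have $|\delta|E_\delta\eta=a$ for $\delta<0$ and $P_\delta(\eta<\infty)=e^{-2a\delta}$ for $\delta>0$. By (1.1),

$$
l(\bar\eta\wedge T,\delta)\le0.05+\delta^+e^{-\delta/20}.
$$

Thus $r\le8$ and $\int\delta^+e^{-\delta/20}d\rho\ge0.1$. This gives the assertion on the positive interval.

For large $y$, let $\tau'=\tau^*\wedge\bar\eta$ if $\eta\le2a/y$, and $\tau'=\tau^*$ otherwise. This change does not increase the losses at any $\delta\le0$. For $\delta\le-y$,

$$
l(\tau',\delta)\le0.05+|\delta|P_\delta(X_{2a/y}>-a)\le0.05+|\delta|e^{-a|\delta|/4}\le r-0.05.
$$

For $\delta>0$ the losses grow by at most

$$
\delta P_\delta(\eta\le2a/y)\le\delta e^{-a\delta}P_0(\eta\le2a/y)\lesssim e^{-ay/4}.
$$

Since $\tau^*$ is Bayesian, $\rho\{\delta\le-y\}\lesssim e^{-ay/4}$, and we may take $\alpha=a/8$. Finally, the rule $\tau\equiv T$ shows that $\int\delta^-d\rho\ge r-1/40>0.1$. Together with the exponential moment, this gives the assertion on the negative interval. △

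A change of measure gives

$$
\int\delta E_\delta\tau\,d\rho=\frac1NE_0\sum_{t<\tau}g(X_t,t),\qquad g(x,t)=\int\delta e^{\delta x-\delta^2t/2}d\rho .
$$

We call this quantity the gain of $\tau$. Define $g_+$ in the same way as $g$, with the factor $\delta^+$ in place of $\delta$. Both $g(X_t,t)$ and $g_+(X_t,t)$ are $P_0$-martingales. By Lemma 1,

$$
\partial g(x,t)/\partial x\gtrsim1\qquad\text{for all }x\text{ and }0\le t\le1, \tag{2.1}
$$

and $g(0,t)$ is bounded below by an absolute constant. For $x\le0$ and $t\ge1/4$ we have $g\le g_+\le2$. Hence there is an absolute constant $K_1>0$ such that

$$
g(x,t)\ge1\ \text{ if }x\ge K_1;\qquad g(x,t)\le-1\ \text{ if }x\le-K_1,\ t\ge1/4. \tag{2.2}
$$

The maximal gain $V(x,t)$ from the state $(x,t)$ satisfies

$$
V(x,T)=0,\qquad V=Q^+,\qquad Q(x,t)=N^{-1}g(x,t)+EV(x+W_{1/N},t+1/N)\quad(t<T).
$$

By induction and (2.1), $Q(\cdot,t)$ is continuous, strictly increasing, and has a unique zero $b(t)$. Summing the recursion gives, for every rule,

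$$
\mathcal E(\tau):=\int l(\tau,\delta)\,d\rho-r=E_0\Big[V(X_\tau,\tau)+\sum_{t<\tau}Q^-(X_t,t)\Big]. \tag{2.3}
$$

Thus, before time $T$, the rule $\tau^*$ stops if $X_t<b(t)$ and continues if $X_t>b(t)$. This threshold property is known [5, 6]. We need bounds on the thresholds that do not depend on $N$.

**Lemma 2.** *There are absolute constants $0<\beta\le1$ and $K\ge K_1$ such that $b(t)\le-\beta+Kt$ for $0\le t<T$ and $|b(t)|\le K$ for $1/4\le t<T$.*

**Proof.** By (2.2), $b(t)\le K_1$. Start the process from $-K_1-2$ at a time $t\ge1/4$, and let $\eta$ be the time at which it first reaches $-K_1$. For any rule, the grid times before $\tau\wedge\eta$ contribute at most

$$
-E(\tau\wedge\eta-t)=-E(X_{\tau\wedge\eta}-X_t)^2\le-4P(\eta<\tau)
$$

to the gain. The remaining times contribute at most $2P(\eta<\tau)$, because $g_+$ gives a nonnegative martingale and $g_+(-K_1,\eta)\le2$. Therefore $b(t)\ge-K_1-2$ for $t\ge1/4$.

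Next we show that, for an absolute constant $K_2$ and grid times $t<t+d<T$,

$$
-\alpha/2\le x\le0,\quad b(t)\ge x\quad\Longrightarrow\quad b(t+d)\ge x-K_2d. \tag{2.4}
$$

Let $H(\delta)$ be the expected duration, under drift $\delta$, of the threshold rule started from $(x-K_2d,t+d)$. It is nondecreasing in $\delta$. With $w(\delta)=e^{\delta x-\delta^2t/2}$, we have

$$
V(x-K_2d,t+d)=\int\delta Hw\,e^{-d(K_2\delta+\delta^2/2)}d\rho .
$$

The same rule, applied to increments, can be used from $(x,t)$. Hence $\int\delta Hw\,d\rho\le V(x,t)=0$. The exponential factor above is at most one for $\delta>0$. Using $e^z\ge1+z$ for $\delta<0$, we obtain

$$
V(x-K_2d,t+d)\le d\int_{\delta<0}(|\delta|/2-K_2)H(\delta)\,\delta^2w(\delta)\,d\rho. \tag{2.5}
$$

By Lemma 1, $\int_{\delta<0}\delta^2w\,d\rho\gtrsim1$ and $\int_{\delta<0}|\delta|^3w\,d\rho\lesssim1$. Choose $K_2$ so that the integral in (2.5) is nonpositive when $H$ is omitted. On $\delta<0$ the functions $|\delta|$ and $H$ are oppositely ordered. By Chebyshev's integral inequality, the integral is nonpositive with $H$ as well. This proves (2.4).

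Suppose now that $\beta\le\alpha/2$ and $b(t_0)\ge-\beta$ for some $t_0\le\beta$. By (2.4), for every $\delta<0$ the time $\tau^*$ does not exceed the first grid time $t\ge\beta$ with $W_t<-\beta-K_2t$. The latter tends to zero almost surely as $\beta\to0$ and $N\to\infty$, since $W_t+K_2t$ takes negative values arbitrarily close to $t=0$. If $\beta$ and $1/N$ are below a suitable absolute constant, we get $E_\delta\tau^*<0.15/K_0$ for all $\delta<0$. But by Lemma 1, $|\delta|E_\delta\tau^*=r\ge0.15$ for some $\delta\in[-K_0,0)$, a contradiction.

Thus $b(t)<-\beta$ for $t\le\beta$, and it remains to take $K$ large enough. △

In particular, $b(0)<0$. We may therefore take $\tau^*$ to be the first $t<T$ with $X_t\le b(t)$, or $T$ if there is none. For all real $x$ and $t<T$, define the nondecreasing functions

$$
q_t(x)=P_x(\tau^*>t),\qquad h(x)=E_x\tau^*=\frac1N\sum_{t<T}q_t(x).
$$

**Lemma 3.** *We have $|q_t'(x)|+|q_t''(x)|\lesssim e^{-\beta x^+}$, $|h''(x)|\lesssim h(x)$, and $\int\delta^+d\rho\lesssim1$.*

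**Proof.** By Lemma 2, $P_x(\tau^*<T)\le e^{-2\beta(x-K)^+}$. Differentiating the likelihood ratio gives

$$
q_t'(x)=-E_x[W_1;\tau^*\le t],\qquad q_t''(x)=-E_x[W_1^2-1;\tau^*\le t],\qquad h''(x)=E_x[\tau^*(W_{\tau^*}^2-\tau^*)].
$$

The first estimate follows from the Cauchy–Schwarz inequality. So does the second, since $E_xW_{\tau^*}^4\lesssim E_x(\tau^*)^2\le h(x)$ by the Burkholder–Davis–Gundy inequality. Finally, $l(\tau^*,\delta)\le1/40+\delta e^{-2\beta(\delta-K)}<r$ once $\delta$ exceeds an absolute constant. Such $\delta$ carry no mass of $\rho$. △

The next lemma bounds the cost of deviating from $\tau^*$. Its proof adapts Weber's prevailing-charge argument [11]. Put $M_t=\min_{t'\le t}(X_{t'}-b(t'))$ for $t<T$.

**Lemma 4.** *For every rule $\tau$ we have $\mathcal E(\tau)\gtrsim E_0\Xi(\tau)$, where*

$$
\Xi(\tau)=(T-\tau)\mathbf 1\{X_\tau\ge K\}+\frac1N\sum_{\tau\wedge\tau^*\le t<\tau\vee\tau^*}|M_t| .
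$$

**Proof.** Continuing until $T$ shows that $V(x,t)\ge(T-t)g(x,t)$. By (2.2) and (2.3), the first term of $\Xi$ has expectation at most $\mathcal E(\tau)$.

Put $\hat X_t=X_t-M_t\ge b(t)$. For $t'=t+1/N<T$ we have $\hat X_{t'}=(\hat X_t+X_{t'}-X_t)\vee b(t')$. The function $V$ equals $Q$ above the threshold, and it vanishes below the threshold and at time $T$. Hence

$$
V(\hat X_t,t)+\frac1N\sum_{t'<t}g(\hat X_{t'},t')
$$

is a $P_0$-martingale starting from zero. It follows that $E_0\sum_{t<\tau}g(\hat X_t,t)\le0$. Equality holds for $\tau^*$, because $\hat X_{\tau^*}=b(\tau^*)$ when $\tau^*<T$. With $\gamma_t=g(X_t,t)-g(\hat X_t,t)$, this gives

$$
\mathcal E(\tau)\ge\frac1NE_0\Big[\sum_{t<\tau^*}\gamma_t-\sum_{t<\tau}\gamma_t\Big].
$$

Here $\gamma_t>0$ exactly when $t<\tau^*$, and $|\gamma_t|\gtrsim|M_t|$ by (2.1). This bounds the second term. △

## 3. ESTIMATING THE LOSSES IN THE TWO-ARMED PROBLEM

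Call a strategy *invariant* if, for each value of its randomization, adding one constant to all incomes does not change its choices.

It suffices to consider invariant strategies, by the usual Hunt–Stein averaging. Given $\sigma$, add $\zeta-\xi_1$ to every income before passing it to $\sigma$, where $\zeta$ is independent and uniform on $[-A,A]$. The resulting strategy is invariant. Conditionally on the incomes, the laws of $\zeta-\xi_1$ and $\zeta$ differ by at most $|\xi_1|/(2A)$ in total variation. Evaluating the new losses at $m_1=0$, we see that they are at most $\sup_\Theta L_N(\sigma,\theta)+O(1/A)$ as $A\to\infty$.

For an invariant strategy we may set $m_1=0$. Let $N\tau$ be the total number of applications of the second action, so that the normalized losses are $l(\tau,\delta)$. If the incomes of the first action are regarded as randomization, then $\tau\wedge T$ is a rule. Denote by $Y_j$ the mean of the first $j$ incomes of the first action, multiplied by $N^{1/2}$. Its variance is $N\varepsilon/j$.

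**Lemma 5.** *Every invariant strategy satisfies*

$$
\max_{|\delta|\le\Lambda}l(\tau,\delta)\ge r+\tfrac12\mathcal E(\tau\wedge T). \tag{3.1}
$$

*Let $s\in(0,1/8]$ be a grid point, and let $F$ be the event that the first action is applied at most $Ns$ times. Suppose that $F$ depends on the incomes of the first action only through the first $j$ of them, and that $u=(N\varepsilon/j)^{1/2}\in(0,4]$. Then*

$$
\mathcal E(\tau\wedge T)\gtrsim\min\{u,s\}\,\min\{1,\ u\ln^{1/2}(2+u/s)\}. \tag{3.2}
$$

**Proof.** Let $A_t$ be the event that the second action is chosen at each of the first $Nt+1$ steps. By invariance, it is determined by the randomization and the differences of the first $Nt$ incomes of this action. Hence $A_t$ is independent of $X_t$, and $p=P_\delta(A_T)=P_\delta(\tau=1)$ does not depend on $\delta$.

For $1/4\le t<T$, the event $A_t\cap\{X_t\le-K-1\}$ has $P_0$-probability $\gtrsim p$. On this event $M_t\le-1$ and $\tau^*\le t<\tau\wedge T$. By Lemma 4, $\mathcal E(\tau\wedge T)\gtrsim p$. Since

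$$
\int l(\tau,\delta)\,d\rho=r+\mathcal E(\tau\wedge T)-\frac pN\int\delta\,d\rho,
$$

Lemma 3 gives (3.1) for large $N$.

To prove (3.2), we work under $P_0$. The Brownian bridge $B_t=X_t-tX_1$ is independent of $X_1$. Put

$$
\psi=\min_{0<t<T}\frac{B_t-b(t)}t,\qquad G=X_1+\psi=\min_{0<t<T}\frac{X_t-b(t)}t .
$$

Let $\varphi$ be the continuous function that vanishes outside $(1/4,3/4)$, equals $-(3K+5)$ on $[3/8,5/8]$, and is linear on the two remaining intervals. The event $\mathcal B=\{\sup_{[0,1]}|B-\varphi|\le\beta/2\}$ has probability equal to a positive absolute constant.

On $\mathcal B$, a grid point in $[3/8,5/8]$ shows that $\psi\le-(2K+4)$. Also $|\psi|\lesssim1$, since Lemma 2 gives $(B_t-b(t))/t\ge-K$ for $t\le1/4$, and this ratio is bounded for $t\ge1/4$. If in addition $|G|\le1$, then $X_1\ge2K+3$, and therefore

$$
X_t-b(t)\ge\beta/2\ \text{ for }t\notin(1/4,3/4),\qquad X_t\ge K\ \text{ for }t\ge3/4. \tag{3.3}
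$$

Write $\Xi=\Xi(\tau\wedge T)$. On $\mathcal B$ there are two costly cases.

1. Suppose that $-1\le G<0$ and $F$ occurs. By (3.3), the minimum defining $G$ is attained in $(1/4,3/4)$. Thus $\tau^*<3/4$, and $M_t\le G/4$ for $t\ge3/4$. Since $\tau\wedge T\ge7/8$, we get $\Xi\gtrsim|G|$.

2. Suppose that $0<G\le1$ and $F$ does not occur. Then $\tau^*=T$, $\tau\le T-s$, and $M_t\ge\min\{\beta/2,G/4\}$ for all $t$. If $\tau\ge3/4$, the first term of $\Xi$ is at least $s$. Otherwise the second term is $\gtrsim G$. Hence $\Xi\gtrsim G\wedge s$.

Now subtract $N^{-1/2}Y_j$ from all incomes. By invariance, $F$ is determined by $w=G-Y_j$ together with $B$, the randomization, and the deviations of the first $j$ incomes of the first action from their mean. Condition on the last three. Then $G$ and $Y_j$ are independent, and on $\mathcal B$ the density of $G$ is $\gtrsim1$ on $[-1,1]$. Let $f$ be the centered Gaussian density with variance $u^2$. For each $w$ the event $F$ either occurs or does not, so

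$$
E_0\Xi\gtrsim\int\min\Big\{\int_{-1}^0|y|f(y-w)\,dy,\ \int_0^1(y\wedge s)f(y-w)\,dy\Big\}dw .
$$

Let $0\le w\le\min\{1/2,\ u\ln^{1/2}(2+u/s)\}$. Restricting the first inner integral to $[-u/4,-u/8]$ shows that it is $\gtrsim ue^{-w^2/u^2}\gtrsim u\wedge s$. Restricting the second to $[w+u/16,w+u/8]$ shows that it is also $\gtrsim u\wedge s$. Integration over these $w$ and Lemma 4 give (3.2). △

We turn to upper estimates. Let $\infty=Z_0\ge Z_1\ge Z_2\ge\ldots$ take values in $(-\infty,\infty]$. Assume that $Z_j$ is a function of the first $j$ incomes of the first action and increases by $N^{1/2}x$ when $x$ is added to all of them. If the two actions have so far been applied $n_1$ and $Nt$ times, choose the second action exactly when

$$
Z_{n_1}<\infty\quad\text{and}\quad X_t-tZ_{n_1}>b(t). \tag{3.4}
$$

This strategy is invariant. It is of index type, and we analyze it through running minima of indices, as in [12].

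**Lemma 6.** *Suppose that $Z_j=Z$ for all $j\ge J$, where $J$ may be random, and that $EZ=0$ when $m_1=0$. Then strategy (3.4) satisfies, for all $|\delta|\le\Lambda$,*

$$
l(\tau,\delta)-r\lesssim E\Big[Z^2+\frac1N\sum_{1\le j<J}\min\{\Lambda,\ |Z_j|+|Z|\}\Big]. \tag{3.5}
$$

**Proof.** Fix $t<T$ and put $j=N(T-t)\ge1$. Within the horizon, the pair of application counts leaves the rectangle $[0,j]\times[0,Nt]$. We have $\tau>t$ exactly when it leaves by an application of the second action.

In that case each $t'\le t$ was passed with some $n_1\le j$. By monotonicity, $Z_j<\infty$ and $X_{t'}-t'Z_j>b(t')$ for all $t'\le t$. In the opposite case, (3.4) fails for $n_1=j$ and some $t'\le t$. Hence $P_\delta(\tau>t)=Eq_t(\delta-Z_j)$, with the convention $q_t(-\infty)=0$. Summation gives

$$
l(\tau,\delta)=\delta^+-\delta Eh(\delta-Z)+\frac1N\sum_{j=1}^{N-1}E\,\delta\big[q_{T-j/N}(\delta-Z)-q_{T-j/N}(\delta-Z_j)\big]. \tag{3.6}
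$$

Put $S=h(\delta-Z)-h(\delta)+Zh'(\delta)$. We claim that $|\delta S|\lesssim Z^2$. If $|Z|>|\delta|/2$, this follows from $|h'|\lesssim1$. Otherwise, by Taylor's formula, it suffices to bound $|\delta h''|$ between $\delta/2$ and $3\delta/2$. By Lemma 3, this quantity is $\lesssim\delta e^{-\beta\delta/2}$ for $\delta>0$, and it is $\lesssim|\delta|h(\delta/2)\le2r$ for $\delta<0$. This proves the claim. Since $EZ=0$, the first two terms of (3.6) exceed $l(\tau^*,\delta)\le r$ by at most a constant times $EZ^2$.

The expression under the expectation in the sum vanishes for $j\ge J$ and is nonpositive for $\delta\le0$. For $\delta>0$ it is at most $\delta\le\Lambda$. In particular, it is at most $2Z_j$ if $Z_j>\delta/2$. If $Z_j\le\delta/2$, Lemma 3 shows that it is $\lesssim\delta e^{-\beta\delta/2}(Z_j-Z)\lesssim|Z_j|+|Z|$. △

## 4. THE MINIMAX RISK FOR ONE-BY-ONE AND BATCH PROCESSING

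Lemma 6 with $\varepsilon=0$ and $Z_j=Y_1$, together with (3.1), shows that $R_N(0,1)=N^{1/2}r$. For $\varepsilon>0$ we use sequences of the form

$$
Z_j=\min_{1\le i\le j\wedge J}(Y_i+a_i)-z, \tag{4.1}
$$

where $a_i\in[0,\infty]$ and $z$ is chosen to make $EZ_J=0$.

**Theorem 1.** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$, all $0<D_1\le D_2$, and all $C$ satisfying (1.1),*

$$
R_N(D_1,D_2)-R_N(0,D_2)\asymp(D_2N)^{1/2}\min\big\{ND_1/D_2,\ (D_1/D_2)^{2/3}\big\}.
$$

**Proof.** Put $J=\lceil N\varepsilon^{1/3}/16\rceil$, $s=J/N$, and $u=(N\varepsilon/J)^{1/2}$. Then

$$
u^2\asymp\min\{N\varepsilon,\varepsilon^{2/3}\},\qquad s\le1/8,\qquad u\le4\varepsilon^{1/3}\le64s .
$$

For any strategy, the event that the first action is applied at most $J$ times does not depend on its incomes beyond the $J$th. Lemma 5 with $j=J$ therefore gives $\max_\delta l(\tau,\delta)-r\gtrsim u^2$ for every invariant strategy.

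For the upper bound, take $a_j=u(J/j)^{3/4}$ in (4.1). Comparing covariances shows that $(Y_j/u)_{j\le J}$ has the law of $(W_{J/j})_{j\le J}$. In this representation,

$$
\inf_{v\ge0}(W_v+v^{3/4})\le\frac{Z_J+z}u\le W_1+1 .
$$

The infimum has a finite second moment: the reflection principle on dyadic intervals bounds it by $1+\sum_{i\ge0}2^{i+2}\exp(-2^{i/2-2})$. Hence $|z|\lesssim u$ and $EZ_J^2\lesssim u^2$.

Since $Z_J\le Z_j\le Y_j+a_j-z$, we also have $E|Z_j|\lesssim u(J/j)^{3/4}$ for $j\le J$. If $J=1$, the sum in (3.5) is empty. If $J\ge2$, then $s\asymp u$, and the sum contributes $\lesssim us\asymp u^2$. Lemma 6 completes the proof. △

The thresholds $b(t)$ do not involve $D_1$. This allows us to attain the exponent $2/3$ without knowing the smaller variance.

**Corollary.** *Under the same conditions on $N$ and $C$, there is a strategy $\sigma$ not depending on $D_1$ such that, for all $0<D_1\le D_2$,*

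$$
\sup_\Theta L_N(\sigma,\theta)-R_N(0,D_2)\lesssim(D_2N)^{1/2}(D_1/D_2)^{2/3}+C .
$$

**Proof.** Let $\zeta_1,\ldots,\zeta_6$ be orthonormal contrasts of the first seven incomes of the first action. They are independent centered Gaussian variables with variance $\varepsilon$, and they are independent of $(Y_j)_{j\ge7}$. Put

$$
J=\max\{7,\lceil N|\zeta_1|^{2/3}\rceil\},\qquad\hat u=\big(N(\zeta_2^2+\ldots+\zeta_6^2)/J\big)^{1/2}.
$$

Then $\hat u=u\chi$, where $u=(N\varepsilon/J)^{1/2}$ and $\chi^2$ is a chi-square variable with five degrees of freedom, independent of $J$.

In (4.1) take $a_j=\infty$ for $j<7$ and $a_j=\hat u(J/j)^{3/4}$ otherwise. Given $J$, the law of $u^{-1}\min_{j\le J}(Y_j+a_j)$ does not involve $\varepsilon$. We can thus achieve $E(Z_J\mid J)=0$ with $z=c_J\hat u$, where $c_J$ depends only on $J$.

By scaling, $\inf_v(W_v+\chi v^{3/4})$ has the law of $\chi^{-2}\inf_v(W_v+v^{3/4})$, and $E\chi^{-4}<\infty$. So the moment estimates in the proof of Theorem 1 hold conditionally on $J$ for $7\le j\le J$. The right-hand side of (3.5) is therefore

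$$
\lesssim E\big[u^2+uJ/N\big]+\Lambda/N\lesssim E\big[\varepsilon|\zeta_1|^{-2/3}+\varepsilon^{1/2}|\zeta_1|^{1/3}\big]+(\varepsilon/N)^{1/2}+\Lambda/N\lesssim\varepsilon^{2/3}+\Lambda/N .
$$

It remains to note that $(D_2N)^{1/2}\Lambda/N=2C$. △

Strategy (3.4) may return to the second action many times. We now limit this by using batches of unequal sizes; cf. [1, Remark 3]. Say that a strategy has *$k$ test batches* if there are fixed integers $0=j_0<j_1<\ldots<j_k<j_{k+1}=N$ such that the second action is chosen only when $n_1\in\{j_0,\ldots,j_k\}$. Thus the first action is tested in $k$ batches, and a further choice of it is final. The case $k=1$ includes every strategy that estimates $m_1$ from an initial sample of fixed size and then solves a stopping problem.

Denote by $R_N^{(k)}(D_1,D_2)$ the minimax risk over these strategies, with the batch sizes optimized. The averaging of Section 3 preserves this class. The recursive choice of sizes below is analogous to that of Perchet et al. [13], where the order in $N$ of the whole risk is studied.

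**Theorem 2.** *Fix $k\ge1$ and $\Lambda\ge1$, and put $p=2^{1-k}$. For all sufficiently small $\varepsilon=D_1/D_2>0$ and all $N\ge1/\varepsilon$,*

$$
\frac{R_N^{(k)}(D_1,D_2)-R_N(0,D_2)}{(D_2N)^{1/2}}\asymp\varepsilon^{\frac{2-p}{3-p}}\Big(\ln\frac1\varepsilon\Big)^{\frac{1-p}{3-p}}, \tag{4.2}
$$

*with constants depending only on $k$ and $\Lambda$.*

**Proof.** In this proof, constants may depend on $k$ and $\Lambda$. Let $\omega$ be the right-hand side of (4.2) and $\lambda=\ln(1/\varepsilon)$. Put

$$
s_0=\varepsilon,\qquad s_i=\omega\Big(\frac\omega{\varepsilon\lambda}\Big)^{1-2^{1-i}}\quad(1\le i\le k).
$$

Then $s_1=\omega$ and $s_k=\varepsilon/\omega$. Each ratio $s_{i+1}/s_i$, as well as $1/s_k$, exceeds a positive power of $1/\varepsilon$. Let $J_i=\lceil Ns_i\rceil\asymp Ns_i$ and $u_i=(N\varepsilon/J_i)^{1/2}\le1$ for $0\le i\le k$, and let $J_{k+1}=\lfloor N/8\rfloor$. Substitution gives

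$$
u_0\asymp1,\qquad u_k^2\asymp\omega,\qquad s_{i+1}u_i\lambda^{1/2}\asymp\omega\quad(1\le i<k). \tag{4.3}
$$

Take an invariant strategy with $k$ test batches. Let $i\le k$ be the smallest index with $j_{i+1}>J_{i+1}$, so that $j_i\le J_i$. The first action is forced while $j_i<n_1<j_{i+1}$. Hence the event that it is applied at most $J_{i+1}$ times depends on its incomes only through the first $J_i$ of them. Lemma 5 thus applies with $u=u_i$ and $s=J_{i+1}/N$.

For $i=0$ the bound (3.2) is $\gtrsim s_1$, and for $i=k$ it is $\gtrsim u_k^2$. For $0<i<k$ we have $u_i/s_{i+1}\asymp\lambda^{1/2}s_k/s_i$ and $u_i\lambda^{1/2}\to0$. The logarithm in (3.2) then has order $\lambda$, so the bound is $\gtrsim s_{i+1}u_i\lambda^{1/2}$. By (4.3), it is $\gtrsim\omega$ in every case.

For the upper bound, use (4.1) with $J=J_k$, $a_{J_k}=0$, $a_{J_i}=2u_i\lambda^{1/2}$ for $1\le i<k$, and all other $a_j=\infty$. The sequence $Z_j$ changes only at $J_1,\ldots,J_k$, so strategy (3.4) has $k$ test batches. We have

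$$
E(Z_J+z)^2\le EY_{J_k}^2+\sum_{1\le i<k}E\big((Y_{J_i}+a_{J_i})^-\big)^2\le u_k^2+k\varepsilon^2\lesssim\omega .
$$

For $J_i\le j<J_{i+1}$ with $1\le i<k$, the inequalities $Z_J\le Z_j\le Y_{J_i}+a_{J_i}-z$ give $E(|Z_j|+|Z_J|)\lesssim u_i\lambda^{1/2}$. By Lemma 6 and (4.3),

$$
l(\tau,\delta)-r\lesssim\omega+\Lambda s_1+\sum_{1\le i<k}s_{i+1}u_i\lambda^{1/2}\lesssim\omega .\qquad\triangle
$$

**Remark.** For $N=50$ and $\varepsilon=0.25,\ 0.5,\ 0.75,\ 1$, the normalized risks computed in [1] are $0.50,\ 0.56,\ 0.61,\ 0.65$. Subtracting the limiting one-armed value $0.37$ from [6] and dividing by $\varepsilon^{2/3}$ gives $0.33,\ 0.30,\ 0.29,\ 0.28$. These numbers suggest the size of the factor in Theorem 1, although the range of $\varepsilon$ is too narrow to identify the exponent from them.

## 5. CONCLUSION

We have determined, up to absolute factors, how much the smaller variance adds to the minimax risk of the Gaussian two-armed bandit. After normalization, the addition has order $N\varepsilon$ when $\varepsilon\le N^{-3}$, where one observation suffices to estimate the first action. For all larger $\varepsilon$, up to equal variances, it has order $\varepsilon^{2/3}$.

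Estimating the first action from a single initial batch is not enough. For close distributions, one, two, and three test batches give the orders $\varepsilon^{1/2}$, $\varepsilon^{3/5}\ln^{1/5}(1/\varepsilon)$, and $\varepsilon^{7/11}\ln^{3/11}(1/\varepsilon)$, and no fixed number of them attains $\varepsilon^{2/3}$. The exact factor in the two-thirds law, and the effect of choosing batch sizes from the data, remain open.
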